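\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\cM}{\mathscr{M}}
\newcommand{\cI}{\mathscr{I}}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Randomization in a Symmetric Cash Management Model\\ with Ambiguity and Fixed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an ambiguity-averse cash manager can gain by randomizing. The manager minimizes the worst-case long-run average cost over a $\kappa$-ignorance set of priors around a driftless Brownian cash flow. Holding costs are even and convex, transfer costs are the same in both directions, and her lottery is independent of the cash flow under every prior. With proportional transfer costs alone, randomization is useless. With a positive fixed cost and $\kappa>0$, we show that every deterministic policy is strictly suboptimal, and we find a policy that is optimal among all randomized ones: draw the opening balance once from a uniform distribution, and then follow a control band. This policy costs the same as a barrier policy in an auxiliary singular control problem, whose worst-case prior completes a saddle point. The best deterministic policy costs less than twice as much, and the factor $2$ is sharp. For linear holding costs and purely fixed transfer costs, the solution reduces to one scalar equation and the sharp factor is $\sqrt2$.

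\medskip\noindent\textit{Keywords:} Singular control, Impulse control, Ambiguity, Randomization, Inventory models
\end{abstract}

\section{Introduction}

A firm that manages a cash balance weighs the cost of being away from its target against the cost of transferring funds. For Brownian cash flows with a known law, the optimal rules are well understood. Proportional transfer costs lead to reflection at two barriers \citep{HT83}. Fixed costs lead to lump-sum transfers at the edges of a band \citep{MO66,HST83,DY13}. \citet{AFHT23} study the proportional-cost problem for a decision maker (DM) who does not know the drift. She has maxmin preferences \citep{GS89} over the $\kappa$-ignorance priors of \citet{CE02}. A barrier policy is again optimal, and the worst-case drift switches between its two extreme values when the balance crosses a trigger inside the band.

This switching raises a question. A prior describes the cash flow, whereas the trigger is a level of the cash \emph{balance}. A prior can switch at the right moment only because the balance is a known function of past cash flows. If the DM tosses a coin, that is no longer so. Should she toss one, and if so, how?

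Under a single prior a lottery over policies is never better than the best policy. Under ambiguity it can be, as \citet{Ra61} pointed out in his comment on \citet{El61}: a coin toss turns a bet on an urn of unknown composition into a bet with known odds. With proportional costs the coin is of no use to a cash manager, because she can make the average transfer instead. A fixed cost, which \citet{AFHT23} name as a direction for further work, rules out such averaging.

Our contribution is to solve the fixed-cost problem over all randomized policies. We treat the symmetric case: zero reference drift, an even convex holding cost, and a cost $K+\ell|y|$ for a transfer of size $y$, with $K>0$ and $\ell\ge0$. The criterion is the worst-case long-run average cost, evaluated before the lottery is drawn. We obtain three results.

First, a single draw is enough (Theorem~\ref{th:main}). For suitable $b,\delta>0$, it is optimal to choose the opening balance uniformly on $[-\delta,\delta]$ and to transfer $2\delta$ whenever the balance reaches $\pm(b+\delta)$. Conditionally on the cash flow, the expected balance is then reflected at $\pm b$. The expected cost is that of a barrier policy in the singular control model, with proportional cost $\ell+K/(2\delta)$ and a smoothed holding cost. The worst-case prior of that model is also least favorable for ours.

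Secondly, the gain over the best deterministic policy is strictly positive for every $\kappa>0$. The ratio of the two optimal costs is less than $2$, and this constant cannot be lowered (Theorem~\ref{th:gain}). For linear holding costs and $\ell=0$ the sharp constant is $\sqrt2$ (Proposition~\ref{pr:ratio}). The gain persists under discounting at small rates, where the problem then has no saddle point in deterministic policies (Corollary~\ref{co:disc}).

Thirdly, if $\ell=0$ and $\kappa>0$, our optimal policy \emph{overshoots}. A withdrawal at the upper trigger leaves the balance below target, and an injection at the lower trigger leaves it above (Corollary~\ref{co:over}). This happens neither without ambiguity nor for the optimal deterministic band.

The intuition is that the worst prior pushes the balance away from its target. After a random start, the cash flow does not always reveal on which side of the target the balance lies, so every prior sometimes fails to push it outward. Since all later transfers have the same size, the initial uncertainty never dies out.

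The closest work is \citet{AFHT23}. It has been followed by models of singular control with smooth ambiguity \citep{AT25}, and with jumps and a long-run average criterion \citep{ADF26}. Robust payout and refinancing policies are studied by \citet{LR21} and \citet{CCY23}. To our knowledge, this literature does not consider the gain from randomizing. That such gains can exist is known in decision theory \citep{Sa15,KZ20}, in nonconvex distributionally robust optimization \citep{DKW19}, and for online algorithms \citep{KMMO94}. Randomized stopping arises under ambiguity in \citet{ACM24}, and \citet{CDY25} randomize impulse controls under a single prior for a different purpose.

One ingredient of our policy is borrowed. \citet{CL91} observed, for a population of price-setting firms, that a uniform distribution inside a two-sided band keeps its shape and moves like a reflected process. The related identity between interval crossings and truncated variation is in \citet{Lo17}. Our Lemma~\ref{le:round} is a version of these observations. What is new is that this construction is \emph{exactly optimal} under ambiguity. Proving so requires a lower bound for a degenerate two-dimensional impulse control problem, for which we construct an explicit subsolution.

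Section~\ref{se:model} sets up the model and Section~\ref{se:ver} gives a verification theorem. Section~\ref{se:band} presents the optimal policy, and Section~\ref{se:gain} compares it with the best deterministic one. Section~\ref{se:lin} treats linear holding costs. Sections~\ref{se:man} and~\ref{se:con} discuss implications and limitations.

\section{Cash-Management Model with Drift Ambiguity and Fixed Costs}\label{se:model}

Let $(\Omega,\mathscr F,\Pp)$ carry a standard Brownian motion $B$ and an independent variable $\zeta$, uniform on $[0,1]$. We write $\mathbf F$ for the augmented filtration of $B$, and $\mathbf G=(\mathscr G_t)_{t\ge0}$ for the augmented filtration in which $\zeta$ is also known from time $0$. The variable $\zeta$ is the DM's lottery. It can encode any sequence of independent draws, so she is free to randomize repeatedly.

The cumulative net cash flow is $S\triangleq\sigma B$. We choose the unit of time so that $\sigma^2=2$, and put $k\triangleq\kappa\sigma\ge0$.\footnote{For general $\sigma$, a time change shows that our formulas for bands and average costs hold with $k=2\kappa/\sigma$ and with $K$ and $\ell$ multiplied by $\sigma^2/2$.} Let $\cM$ be the set of $\mathbf F$-progressively measurable processes $\mu$ with $|\mu_t|\le k$. The prior $\Pp^\mu$ has density
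\[
\exp\Big(\int_0^T\frac{\mu_t}{\sigma}\rd B_t-\frac12\int_0^T\frac{\mu_t^2}{\sigma^2}\rd t\Big)
\]
on each $\mathscr G_T$. This is $\kappa$-ignorance, with density generator $-\mu/\sigma$. Under $\Pp^\mu$ we have $\mathrm dS_t=\mu_t\rd t+\sqrt2\rd B^\mu_t$ for a $\mathbf G$-Brownian motion $B^\mu$. The density depends on $B$ alone, so $\zeta$ is uniform and independent of $S$ under every prior.

\begin{assumption}\label{as}
The holding cost $c:\R\to\R_+$ is even and convex and vanishes exactly at $0$. A transfer of size $y\neq0$ costs $K+\ell|y|$, where $K>0$ and $\ell\ge0$.
\end{assumption}

This assumption is in force throughout. It implies that $c$ is strictly increasing on $\R_+$ and grows at least linearly.

A \emph{policy} is a $\mathbf G$-adapted, right-continuous, piecewise constant process $Y$, with $Y_{0-}=0$ and finitely many jumps in bounded time. It is \emph{deterministic} if it is $\mathbf F$-adapted. The balance, measured from its target, is $X_t\triangleq x+S_t+Y_t$, and the cost up to time $T$ is
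\[
C_T(Y)\triangleq\int_0^Tc(X_t)\rd t+\sum_{0\le t\le T,\ \Delta Y_t\ne0}\big(K+\ell|\Delta Y_t|\big).
\]
The DM minimizes
\[
J(Y)\triangleq\sup_{\mu\in\cM}\limsup_{T\to\infty}\frac1T\,\E^\mu[C_T(Y)].
\]
We denote by $\lambda_r$ the infimum of $J$ over all policies, and by $\lambda_d$ the infimum over deterministic ones. We also consider the discounted cost
\[
J_\rho(Y,\mu)\triangleq\int_0^\infty\rho e^{-\rho T}\,\E^\mu[C_T(Y)]\rd T,
\]
which is the expected present value of all costs at rate $\rho>0$. The corresponding infima of $\sup_\mu J_\rho(Y,\mu)$ are $V^\rho_r(x)$ and $V^\rho_d(x)$. The letter $M$ stands for a nonnegative constant that may depend on $x$ and on other fixed parameters, but not on $T$, $\rho$, the prior, or an arbitrary competing policy.

\begin{remark}\label{re:K0}
Suppose for a moment that $K=0$ and that all transfer processes of finite variation are allowed, as in \citet{AFHT23}. Averaging a policy of finite expected cost over $\zeta$ then gives a deterministic policy. By Jensen's inequality, neither the holding cost nor the total variation increases in expectation, under any prior and at any horizon. So without a fixed cost, randomization is useless.
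\end{remark}

\section{A Verification Theorem for Randomized Policies}\label{se:ver}

A lower bound for randomized policies must use a prior that does not depend on the balance. We let it depend on a fictitious balance instead. For $b>0$, let $Z=S+L-U$ be the two-sided reflection of $S$ in $[-b,b]$, started at $0$ \citep{Ha13}. Here $L$ and $U$ are continuous, nondecreasing and $\mathbf F$-adapted, and they increase only when $Z=-b$ and $Z=b$, respectively. Define
\[
\mu^b_t\triangleq k\sgn(Z_t),\qquad
\cL\varphi\triangleq\varphi_{zz}+k\sgn(z)\varphi_z=e^{-k|z|}\big(e^{k|z|}\varphi_z\big)_z .
\]
Under $\Pp^{\mu^b}$ the state consists of $Z$ and the gap $\xi\triangleq X-Z$.

\begin{theorem}\label{th:ver}
Let $b>0$ and $\lambda\ge0$. Let $w:[-b,b]\times\R\to\R$ be such that $w$ and $w_z$ are locally Lipschitz, and $w_{zz}$ exists and is continuous on $([-b,b]\setminus D)\times\R$ for some countable set $D$. Suppose that
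\begin{enumerate}
\item $\cL w(z,\xi)+c(z+\xi)\ge\lambda$ for all $z\notin D$ and all $\xi$;
\item $w_\xi(b,\xi)\ge w_z(b,\xi)$ and $w_\xi(-b,\xi)\le w_z(-b,\xi)$ for almost all $\xi$;
\item $|w(z,\xi')-w(z,\xi)|\le K+\ell|\xi'-\xi|$ for all $z,\xi,\xi'$.
\end{enumerate}
Then, for $\mu=\mu^b$ and every policy $Y$,
\begin{equation}\label{eq:low}
\E^\mu\big[C_T(Y)+\ell|X_T|\big]\ge\lambda T-M\qquad\text{for all }T\ge0.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:ver}]
\textbf{1.} Convolve $w$ in $\xi$, and $c$, with a smooth probability density supported in $[-\epsilon,\epsilon]$. The resulting pair $(w^\epsilon,c^\epsilon)$ satisfies Conditions 1--3, and $w^\epsilon$ is $C^1$. It\^o's formula applies to $w^\epsilon(Z,\xi)$. To see this, extend $w^\epsilon$ affinely in $z$ beyond $\pm b$ and mollify in $z$ as well. The functions and their first derivatives converge locally uniformly. The second $z$-derivatives are locally bounded and converge for $z\notin D\cup\{\pm b\}$, and $Z$ spends no time in a countable set, by the occupation times formula.

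\textbf{2.} Since $\mathrm d\xi=\mathrm dY-\mathrm dL+\mathrm dU$, we obtain
\begin{align*}
w^\epsilon(Z_t,\xi_t)={}&w^\epsilon(0,x)+\int_0^t\cL w^\epsilon\rd s+\sqrt2\int_0^tw^\epsilon_z\rd B^\mu_s+\int_0^t(w^\epsilon_z-w^\epsilon_\xi)\,(\mathrm dL_s-\mathrm dU_s)\\
&+\sum_{0\le s\le t}\big(w^\epsilon(Z_s,\xi_s)-w^\epsilon(Z_s,\xi_{s-})\big).
\end{align*}
We bound the first integral by Condition~1, the third by Condition~2, and the sum by Condition~3. Letting $\epsilon\to0$ gives
\[
C_t(Y)+w(Z_t,\xi_t)\ge w(0,x)+\lambda t+\sqrt2\int_0^tw_z\rd B^\mu_s .
\]

\textbf{3.} Condition~3 gives $w(Z_t,\xi_t)\le M+\ell|X_t|$. We may assume that $\E^\mu[C_T(Y)]<\infty$. For $t\le T$, the variable $C_t(Y)+\ell|X_t|$ is then dominated by the integrable variable $2C_T(Y)+\ell|x|+\ell\sup_{s\le T}|S_s|$. Localizing the stochastic integral and using dominated convergence proves \eqref{eq:low}.
\end{proof}

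The term $\ell|X_T|$ can be removed without a transversality assumption.

\begin{lemma}\label{le:abel}
If a policy $Y$ and a prior $\mu$ satisfy \eqref{eq:low} with $\lambda\ge0$, then $\liminf_{T}T^{-1}\E^\mu[C_T(Y)]\ge\lambda$. Moreover, $J_\rho(Y,\mu)\ge\lambda/\rho-M$ for all $\rho>0$, with a larger constant $M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:abel}]
Choose $a\ge0$ such that $\ell|y|\le a(1+c(y))$ for all $y$. Then
\[
\E^\mu[C_t]+a\,\E^\mu[c(X_t)]\ge\lambda t-M-a .
\]
Averaging over $t\in[T-\sqrt T,T]$ gives $(1+a/\sqrt T)\,\E^\mu[C_T]\ge\lambda(T-\sqrt T)-M-a$. Integrating against $\rho e^{-\rho t}\rd t$ gives $(1+a\rho)J_\rho\ge\lambda/\rho-M-a$, and hence $J_\rho\ge\lambda/\rho-a\lambda-M-a$.
\end{proof}

\section{Control Bands with a Random Start}\label{se:band}

\begin{definition}
For $b,\delta>0$, the policy $Y^{b,\delta}$ moves the balance at time $0$ to $\xi_0\triangleq\delta(2\zeta-1)$. Afterwards it moves the balance to $b-\delta$ whenever it reaches $b+\delta$, and to $-b+\delta$ whenever it reaches $-b-\delta$.
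\end{definition}

We do not require $b\ge\delta$. Define a smoothed holding cost and an effective proportional cost by
\[
c_\delta(z)\triangleq\frac1{2\delta}\int_{-\delta}^\delta c(z+\xi)\rd\xi,\qquad \ell_\delta\triangleq\ell+\frac K{2\delta}.
\]
The function $c_\delta$ is even and convex. The next lemma turns the impulse control $Y^{b,\delta}$ into a singular control.

\begin{lemma}\label{le:round}
For every $\mu\in\cM$ and $T\ge0$,
\[
\E^\mu\big[C_T(Y^{b,\delta})\big]=K+\ell\,\E|\xi_0-x|+\E^\mu\Big[\int_0^Tc_\delta(Z_t)\rd t+\ell_\delta(L_T+U_T)\Big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:round}]
Fix the path of $S$, which is independent of $\zeta$. Put $N\triangleq L-U$ and $\Gamma\triangleq\xi_0+\delta+2\delta\mathbb Z$. Since $Z$ is continuous, $N$ has finitely many monotone pieces in bounded time, separated by intervals on which it is constant. Only countably many values are taken by $N$ on intervals of constancy, and almost surely $\Gamma$ avoids them all. So $N$ meets $\Gamma$ at isolated times and crosses it each time.

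When $N_t\notin\Gamma$, let $\xi_t$ be the point of $(-\delta,\delta)$ congruent to $\xi_0-N_t$ modulo $2\delta$, and extend $\xi$ by right-continuity. Between crossings, $Z+\xi$ has the same increments as $S$ and lies in $(-b-\delta,b+\delta)$. At a downward crossing we have $Z=b$, and $Z+\xi$ jumps from $b+\delta$ to $b-\delta$. Upward crossings are symmetric. Hence $Z+\xi$ is the balance under $Y^{b,\delta}$.

Given $S$, each $\xi_t$ is uniform on $[-\delta,\delta]$, so the expected holding cost is $c_\delta(Z_t)$. A monotone piece of $N$ with variation $y$ meets on average $y/(2\delta)$ points of $\Gamma$. The expected number of transfers in $(0,T]$ is therefore $(L_T+U_T)/(2\delta)$, and each costs $K+2\delta\ell$.
\end{proof}

Let $s(b)\triangleq\int_0^be^{-ky}\rd y$ and
\begin{equation}\label{eq:Lam}
\Lambda(b,\delta)\triangleq\frac1{s(b)}\Big(\ell+\frac K{2\delta}+\int_0^be^{-k(b-z)}c_\delta(z)\rd z\Big).
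\end{equation}

\begin{proposition}\label{pr:up}
For all $b,\delta>0$, $\mu\in\cM$ and $T\ge0$, we have $\E^\mu[C_T(Y^{b,\delta})]\le\Lambda(b,\delta)\,T+M$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:up}]
Write $\Lambda=\Lambda(b,\delta)$. Let $\varphi$ be the even $C^2$ function on $[-b,b]$ with $\varphi(0)=0$ and
\[
\varphi'(z)=\int_0^ze^{-k(z-y)}\big(\Lambda-c_\delta(y)\big)\rd y,\qquad 0\le z\le b .
\]
By \eqref{eq:Lam}, $\varphi'(b)=\ell_\delta>0$. The derivative of $e^{kz}\varphi'(z)$ can change sign only from positive to negative, so $\varphi'\ge0$ on $[0,b]$. Thus $\varphi''+k|\varphi'|+c_\delta=\Lambda$ on $[-b,b]$, and It\^o's formula gives
\[
\E^\mu\Big[\int_0^Tc_\delta(Z_t)\rd t+\ell_\delta(L_T+U_T)\Big]
=\Lambda T-\E^\mu\Big[\varphi(Z_T)+\int_0^T\big(k|\varphi'(Z_t)|-\mu_t\varphi'(Z_t)\big)\rd t\Big]\le\Lambda T .
\]
Now apply Lemma~\ref{le:round}.
\end{proof}

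The function $\Lambda$ attains its minimum on $(0,\infty)^2$. Indeed, $c_\delta\ge c$ and $c_\delta\ge c_\delta(0)\ge c(\delta/2)$, while the probability density $e^{-k(b-z)}/s(b)$ on $[0,b]$ has mean at least $b/2$. Therefore
\[
\Lambda(b,\delta)\ge\max\big\{c(b/2),\ c(\delta/2),\ K/(2b\delta)\big\},
\]
and the sublevel sets of $\Lambda$ are compact. Our main result says that no policy, however it randomizes, does better than this minimum.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, let $(b,\delta)$ be any minimizer of $\Lambda$. Then $\lambda_r=\Lambda(b,\delta)$, and $(Y^{b,\delta},\mu^b)$ is a saddle point. That is, for every $\mu\in\cM$ and every policy $Y$,
\[
\limsup_{T\to\infty}\frac1T\,\E^{\mu}\big[C_T(Y^{b,\delta})\big]\ \le\ \Lambda(b,\delta)\ \le\ \liminf_{T\to\infty}\frac1T\,\E^{\mu^b}\big[C_T(Y)\big].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
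The proof is in Appendix~\ref{ap}. It uses Lemma~\ref{le:foc} below.
\end{proof}

Fix a minimizer $(b,\delta)$ and let $\lambda\triangleq\Lambda(b,\delta)$. Define
\begin{equation}\label{eq:g}
f\triangleq\lambda-c,\qquad R(y)\triangleq\int_0^yf(t)\rd t,\qquad
g(\xi)\triangleq e^{-kb}R(\xi)+\int_0^be^{-k(b-y)}f(y+\xi)\rd y .
\end{equation}
Note that $f$ is even and concave, and that $R$ is odd.

\begin{lemma}\label{le:foc}
The following statements hold.
\begin{itemize}
\item[(i)] $g(-\delta)=g(\delta)=\ell$ and $\int_{-\delta}^\delta(g-\ell)\rd\xi=K$.
\item[(ii)] $f\ge0$ on $[-\delta,\delta]$.
\item[(iii)] $g$ is concave on $[-b,\infty)$, $g\ge\ell$ on $[-\delta,\delta]$, and $g'(-\delta)\ge0\ge g'(\delta)$.
\item[(iv)] If $\ell=0$, then $b\le\delta$, with strict inequality when $k>0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:foc}]
Differentiating and integrating by parts, we find
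\begin{align}
g'(\xi)&=f(b+\xi)-k\big(g(\xi)-e^{-kb}R(\xi)\big)\label{eq:g1}\\
&=e^{-kb}f(b+\xi)+k\int_0^be^{-k(b-y)}\big[f(b+\xi)-f(y+\xi)\big]\rd y.\label{eq:g2}
\end{align}

(i) Hold $\lambda$ fixed and regard $H\triangleq\int_{-\delta}^\delta(g-\ell)\rd\xi$ as a function of $(b,\delta)$. As $R$ is odd,
\[
H=K+2\delta s(b)\big(\lambda-\Lambda(b,\delta)\big).
\]
So $H$ takes its maximal value $K$ at our minimizer, and both partial derivatives vanish there. One is $H_\delta=g(\delta)+g(-\delta)-2\ell$. By \eqref{eq:g} and \eqref{eq:g1}, $\partial g/\partial b=g'-ke^{-kb}R$, so the other is $H_b=g(\delta)-g(-\delta)$.

(ii) By (i) and concavity,
\begin{equation}\label{eq:sum}
2\ell=g(\delta)+g(-\delta)=\int_0^be^{-k(b-y)}\big(f(\delta+y)+f(\delta-y)\big)\rd y\le2s(b)f(\delta).
\end{equation}
Hence $f\ge f(\delta)\ge0$ on $[-\delta,\delta]$.

(iii) The bracket in \eqref{eq:g2} is nonincreasing in $\xi$ because $f$ is concave. The first term is nonincreasing for $\xi\ge-b$. So $g$ is concave on $[-b,\infty)$, which together with (i) settles the case $b\ge\delta$. If $b<\delta$ and $-\delta\le\xi\le-b$, the first term is nonnegative by (ii), and the bracket is nonnegative because $f$ increases on $\R_-$. Then $g$ is nondecreasing on $[-\delta,-b]$ and concave on $[-b,\delta]$, and the claims again follow from (i).

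(iv) Suppose that $b\ge\delta$. By \eqref{eq:g1} and (i)--(iii),
\[
f(b-\delta)=g'(-\delta)+k\big(\ell+e^{-kb}R(\delta)\big)\ge0 .
\]
Also $f(-\delta)\ge0$, so $f>0$ on $(-\delta,b-\delta)$. The identity $g(-\delta)=\ell$ reads
\[
e^{kb}\ell=\int_0^\delta(e^{ky}-1)f(y-\delta)\rd y+\int_\delta^be^{ky}f(y-\delta)\rd y .
\]
The right-hand side is positive unless $k=0$ and $b=\delta$.
\end{proof}

Part (iv) has the following immediate consequence.

\begin{cor}[Overshooting]\label{co:over}
If $\ell=0$ and $\kappa>0$, then under the optimal policy of Theorem~\ref{th:main} every transfer after time $0$ carries the balance strictly across its target.
\end{cor}

\section{The Gain from Randomization}\label{se:gain}

We first solve the problem over deterministic policies. This is an adaptation of the single-prior argument, as found in \citet{DY13}. For $\nu\ge0$ and $y\ge0$, let
\[
v_\nu(y)\triangleq\int_0^ye^{-k(y-t)}\big(\nu-c(t)\big)\rd t,\qquad F(\nu)\triangleq\int_0^\infty\big(v_\nu(y)-\ell\big)^+\rd y .
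\]
We have $v_\nu'+kv_\nu=\nu-c$, so $e^{ky}v_\nu'(y)$ starts at $\nu$ and is strictly decreasing. For $\nu>0$, the function $v_\nu$ thus rises from $0$ to a single maximum and then falls to $-\infty$. The function $F$ is continuous, nondecreasing and unbounded, it vanishes at $0$, and it is strictly increasing where positive. Hence $F(\nu)=K$ has a unique root. For that root, $\{v_\nu>\ell\}$ is an interval $(x_1,x_2)$ with $0\le x_1<x_2$.

\begin{proposition}\label{pr:det}
The value $\lambda_d$ is the root of $F(\nu)=K$. It is attained by moving the balance to $x_1$ whenever it is at least $x_2$, and to $-x_1$ whenever it is at most $-x_2$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:det}]
Let $\nu$ be the root. Let $W$ be the even function with $W(0)=0$, $W'=v_\nu$ on $[0,x_2]$, and $W'=\ell$ on $[x_2,\infty)$. It is $C^1$ and piecewise $C^2$, has a bounded derivative, and is nondecreasing on $\R_+$. We have
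\begin{equation}\label{eq:W}
W''+k|W'|+c=\nu\quad\text{on }(-x_2,x_2).
\end{equation}
For $|y|>x_2$ the left-hand side equals $k\ell+c(y)\ge k\ell+c(x_2)=\nu-v_\nu'(x_2)\ge\nu$. Since $F(\nu)=K$ and $W$ is even and nondecreasing on $\R_+$, we also have $W(y)-W(y')\le K+\ell|y-y'|$, with equality for the transfers of the stated policy.

For that policy, It\^o's formula gives $\E^\mu[C_T]\le\nu T+W(x)$ under every prior. Conversely, let $Y$ be deterministic. Then $\mu_t\triangleq k\sgn(X_t)$ belongs to $\cM$, and It\^o's formula gives $\E^\mu[C_T(Y)+W(X_T)]\ge\nu T+W(x)$. As $W(y)\le K+\ell|y|$, inequality \eqref{eq:low} holds with $\nu$ in place of $\lambda$, and Lemma~\ref{le:abel} applies.
\end{proof}

When $\ell=0$ we have $x_1=0$, and integrating the equation for $v_{\lambda_d}$ over $[0,x_2]$ gives
\begin{equation}\label{eq:kK}
kK=\int_0^{x_2}\big(\lambda_d-c(y)\big)\rd y .
\end{equation}

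\begin{theorem}\label{th:gain}
Let Assumption~\ref{as} hold. If $\kappa=0$, then $\lambda_r=\lambda_d$. If $\kappa>0$, then
\[
\lambda_r<\lambda_d<2\lambda_r .
\]
The supremum of $\lambda_d/\lambda_r$ over all $\kappa$ and all costs satisfying Assumption~\ref{as} equals $2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
If $\kappa=0$, the lower bound in the proof of Proposition~\ref{pr:det} uses $\mu=0$ and so applies to all policies. Assume now that $k>0$.

\textbf{1.} To show that $\lambda_r<\lambda_d$, we give the optimal deterministic band a random start. In this step only, put $b=(x_1+x_2)/2$ and $\delta=(x_2-x_1)/2$. Let $\overline W(z)\triangleq\frac1{2\delta}\int_{-\delta}^\delta W(z+\xi)\rd\xi$. Then $\overline W'(0)=0$ and $\overline W'(b)=(W(x_2)-W(x_1))/(2\delta)=\ell_\delta$. By \eqref{eq:W}, $W''+kW'+c=\lambda_d-2k|W'|1_{(-\infty,0)}$ on $(-x_2,x_2)$. Averaging over $\xi$ gives
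\[
\overline W''(z)+k\overline W'(z)+c_\delta(z)=\lambda_d-\frac k\delta\,W\big((\delta-z)^+\big),\qquad0\le z\le b.
\]
Multiplying by $e^{-k(b-z)}$ and integrating, we get
\[
s(b)\big(\lambda_d-\Lambda(b,\delta)\big)=\frac k\delta\int_0^be^{-k(b-z)}W\big((\delta-z)^+\big)\rd z>0 .
\]

\textbf{2.} Let $(b,\delta)$ again minimize $\Lambda$, so that $\lambda=\lambda_r$. For $0\le\xi\le\delta$ we have $c\le\lambda$ on $[0,\xi]$, by Lemma~\ref{le:foc}(ii). Hence
\[
v_{2\lambda}(b+\xi)\ge\int_0^be^{-k(b-y)}\big(2\lambda-c(y+\xi)\big)\rd y>g(\xi)+g(-\xi),
\]
where the last two expressions differ by $\int_0^be^{-k(b-y)}c(y-\xi)\rd y$. By Lemma~\ref{le:foc}(i),
\[
F(2\lambda)>\int_0^\delta\big(g(\xi)+g(-\xi)-2\ell\big)\rd\xi=K,
\]
and therefore $\lambda_d<2\lambda_r$.

\textbf{3.} Take $\ell=0$ and $c(y)=|y|^p$ with $p\ge1$. Define $\delta_k$ by $kK=\frac{2p}{p+1}\delta_k^{p+1}$. The right-hand side of \eqref{eq:kK} is at most $\frac p{p+1}\lambda_d^{(p+1)/p}$, so $\lambda_d\ge2^{p/(p+1)}\delta_k^p$. On the other hand, as $k\to\infty$,
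\[
\lambda_r\le\Lambda(1,\delta_k)\le\frac{kK}{2\delta_k(1-e^{-k})}+\frac{(\delta_k+1)^{p+1}}{(p+1)\delta_k}=(1+o(1))\,\delta_k^p .
\]
Thus $\liminf_{k\to\infty}\lambda_d/\lambda_r\ge2^{p/(p+1)}$, which tends to $2$ as $p\to\infty$.
\end{proof}

\begin{cor}[Discounting]\label{co:disc}
For each $x$, both $V_r^\rho(x)-\lambda_r/\rho$ and $V_d^\rho(x)-\lambda_d/\rho$ are bounded in $\rho>0$. If $\kappa>0$ and $\rho$ is small enough, then $V_r^\rho(x)<V_d^\rho(x)$ and
\[
\sup_{\mu\in\cM}\ \inf_{Y\text{ deterministic}}J_\rho(Y,\mu)\ <\ \inf_{Y\text{ deterministic}}\ \sup_{\mu\in\cM}J_\rho(Y,\mu).
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{co:disc}]
For the upper bounds, integrate the finite-horizon estimates in Proposition~\ref{pr:up} and in the proof of Proposition~\ref{pr:det} against $\rho e^{-\rho T}\rd T$. The lower bounds follow from Lemma~\ref{le:abel}, since \eqref{eq:low} is established in Appendix~\ref{ap} and in the proof of Proposition~\ref{pr:det}. Finally, $Y^{b,\delta}$ is a lottery over deterministic policies. So under any fixed prior some deterministic policy costs at most $\lambda_r/\rho+M$, and Theorem~\ref{th:gain} gives both strict inequalities.
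\end{proof}

\begin{remark}\label{re:info}
The gain depends on the lottery being independent of the cash flow under every prior. If the drift could depend on $\zeta$, as for an opponent who observes the firm's account, then the proof of Proposition~\ref{pr:det} would cover all policies and the value would be $\lambda_d$. The same holds if the DM takes the worst case only after seeing the draw. See \citet{Sa15} and \citet{KZ20} for the role of this timing.
\end{remark}

\section{Comparative Statics with Linear Holding Costs}\label{se:lin}

In this section $c(y)=|y|$, $\ell=0$ and $k>0$. Up to the unit of cost, this is the symmetric holding cost of \citet{AFHT23}. We write $\lambda_0\triangleq(3K/2)^{1/3}$. This is the optimal cost without ambiguity, since $F(\nu)=2\nu^3/3$ when $k=0$.

\begin{proposition}[Comparative statics of ambiguity]\label{pr:lin}
The minimizer of $\Lambda$ is unique and is given by
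\begin{equation}\label{eq:lin}
2\int_0^by\,\frac{e^{ky}-1}{k}\rd y=K,\qquad \delta=\lambda_r=\sqrt{b^2+kK}.
\end{equation}
As $\kappa$ increases, $b$ strictly decreases and the transfer size $2\delta$ strictly increases.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:lin}]
By Lemma~\ref{le:foc}(iv), $b<\delta$. So $f(\delta+y)+f(\delta-y)=2(\lambda_r-\delta)$ for $0\le y\le b$, and \eqref{eq:sum} gives $\lambda_r=\delta$. The condition $g(\delta)=0$ becomes $\delta^2=2\int_0^bye^{ky}\rd y$. Integrating \eqref{eq:g1} over $[-\delta,\delta]$ gives
\[
kK=\int_{-\delta}^\delta f(b+\xi)\rd\xi=\delta^2-b^2 .
\]
Together these identities prove \eqref{eq:lin}. The integral in \eqref{eq:lin} is strictly increasing in $b$ and in $k$, so $b$ is unique and strictly decreasing in $k$. In \eqref{eq:Lam}, $1/s(b)$ is strictly increasing in $k$, and the density $e^{-k(b-z)}/s(b)$ increases with $k$ in the likelihood ratio order. So $\Lambda$ is strictly increasing in $k$, and so is its minimum $\lambda_r=\delta$.
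\end{proof}

Thus ambiguity narrows the band of the conditional mean $Z$, as it narrows the symmetric band in the singular control model. At the same time the DM spreads the actual balance more widely around that mean.

\begin{proposition}[Size of the gain]\label{pr:ratio}
We have $\lambda_d<\sqrt2\,\lambda_r$ for all $k>0$. Moreover,
\[
\lim_{k\to\infty}\frac{\lambda_d}{\lambda_r}=\sqrt2,\qquad\lim_{k\downarrow0}\frac{\lambda_r-\lambda_0}{\lambda_d-\lambda_0}=\frac58 .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{pr:ratio}]
Put $\tau\triangleq x_2-\lambda_d$. The condition $v_{\lambda_d}(x_2)=0$ forces $\tau>0$. This condition and \eqref{eq:kK} read
\begin{equation}\label{eq:tau}
\int_0^\tau te^{kt}\rd t=\int_0^{\lambda_d}te^{-kt}\rd t,\qquad\lambda_d^2=\tau^2+2kK .
\end{equation}
It follows that
\[
kK=\int_\tau^{\lambda_d}t\rd t\ge e^{k\tau}\int_\tau^{\lambda_d}te^{-kt}\rd t
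=e^{k\tau}\int_0^\tau t(e^{kt}-e^{-kt})\rd t\ge\int_0^\tau t(e^{2kt}-1)\rd t .
\]
Since $e^{2kt}-1\ge2(e^{kt}-1)$, comparison with \eqref{eq:lin} gives $\tau\le b$. Hence $\lambda_d^2\le b^2+2kK<2\lambda_r^2$. Also $b\le\lambda_0$ by \eqref{eq:lin}, so $\lambda_d^2\sim2kK$ and $\lambda_r^2\sim kK$ as $k\to\infty$.

As $k\downarrow0$, \eqref{eq:lin} gives $K=\frac23b^3+\frac k4b^4+O(k^2)$. Thus $b^2=\lambda_0^2-\frac38kK+O(k^2)$, and
\[
\lambda_r^2=\lambda_0^2+\tfrac58kK+O(k^2).
\]
Expanding the first equation of \eqref{eq:tau} and using the second gives
\[
K=\tfrac13(\lambda_d^3+\tau^3)-\tfrac k8(\lambda_d^4-\tau^4)+O(k^2)=\tfrac13(\lambda_d^3+\tau^3)+O(k^2).
\]
Write $\lambda_d^2=m+kK$ and $\tau^2=m-kK$. The last display yields $m=\lambda_0^2+O(k^2)$, so $\lambda_d^2=\lambda_0^2+kK+O(k^2)$. The second limit follows.
\end{proof}

\section{Managerial Implication}\label{se:man}

The optimal policy is as easy to run as an ordinary control band. The only additional step is to draw the opening balance. Table~\ref{ta} evaluates \eqref{eq:lin} and \eqref{eq:tau} in an example.

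\begin{table}[ht]
\centering
\begin{tabular}{r|ccc|ccc|r}
&\multicolumn{3}{c|}{Deterministic}&\multicolumn{3}{c|}{Randomized}&\\
$k$&trigger&return&cost&trigger&return&cost&saving\\\hline
0&2.00&0&1.00&2.00&$0$&1.00&0\%\\
1&2.04&0&1.35&2.09&$-0.32$&1.21&10.5\%\\
3&2.36&0&2.03&2.31&$-0.86$&1.59&21.6\%\\
10&3.75&0&3.65&3.08&$-2.17$&2.62&28.2\%
\end{tabular}
\caption{The upper trigger, the level to which the balance is returned from it, and the worst-case average cost, for $c(y)=|y|$, $\ell=0$ and $K=2/3$. Savings are computed before rounding.}\label{ta}
\end{table}

With linear holding costs and purely fixed transfer costs, Proposition~\ref{pr:ratio} describes both extremes. When ambiguity is slight, the draw removes about three eighths of the extra cost that ambiguity causes. When ambiguity is severe, the saving approaches $1-1/\sqrt2\approx29\%$ of the total cost.

Overshooting also has a simple explanation. Under $\mu^b$, a balance that has just reached the upper trigger is expected to keep rising. It is then worth moving it below target, as one plans backorders in a lot-sizing model. A deterministic DM cannot use this device, because some prior reverses the drift at the very moment of her transfer. After a random start, no prior can identify that moment.

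\section{Conclusion}\label{se:con}

In the symmetric Brownian cash model with long-run average costs, randomization is valuable exactly when there is both ambiguity and a fixed transfer cost. One uniform draw then suffices for optimality, and the optimal band and worst-case prior come from a singular control problem.

Three questions remain open. First, with a nonzero reference drift or asymmetric costs, upward and downward transfers will generally differ in size. The uniform distribution is then no longer preserved, and our argument does not apply. Secondly, under discounting we determine the values only up to a bounded term, and we do not know whether randomization helps at every discount rate. Thirdly, our subsolution uses the fact that the worst-case drift under $\kappa$-ignorance switches at a single point. Entropy-penalized or smooth ambiguity would need a different construction.

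\appendix
\section{Proof of Theorem~\ref{th:main}}\label{ap}

The first inequality of the theorem follows from Proposition~\ref{pr:up}. For the second, by Lemma~\ref{le:abel}, it suffices to construct a function $w$ as in Theorem~\ref{th:ver} with $\lambda=\Lambda(b,\delta)$. We first define $w$ on the rectangle $\mathscr R\triangleq[-b,b]\times[-\delta,\delta]$, where $(Z,\xi)$ stays under $Y^{b,\delta}$. We then extend it affinely in $\xi$. Identities that involve $\cL$ or $c'$ are understood to hold outside a countable set of values of $z$.

\medskip\noindent\textbf{1. The function on the rectangle.}
For a locally bounded measurable function $\phi$, put
\[
\cI\phi(z,\xi)\triangleq e^{-k|z|}\int_0^ze^{k|y|}\phi(y+\xi)\rd y .
\]
If $\phi$ is locally Lipschitz, then $\cI\phi$ is $C^1$, and integration by parts gives
\begin{equation}\label{eq:I}
(\cI\phi)_\xi=\cI\phi',\qquad(\cI\phi)_z=e^{-k|z|}\phi(\xi)+\cI\phi' .
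\end{equation}
Let $Q(\xi)\triangleq\int_0^\xi R(y)\rd y$, and define on $\mathscr R$
\[
w\triangleq e^{-kb}Q(\xi)+\cI R,\qquad q\triangleq w_\xi=e^{-kb}R(\xi)+\cI f .
\]
Then $w(-z,-\xi)=w(z,\xi)$, $q(-z,-\xi)=-q(z,\xi)$ and $q(b,\xi)=g(\xi)$. From \eqref{eq:I},
\begin{align}
\cL w&=\lambda-c(z+\xi),& w_z-w_\xi&=\big(e^{-k|z|}-e^{-kb}\big)R(\xi),\label{eq:w}\\
\cL q&=-c'(z+\xi),& q_z-q_\xi&=\big(e^{-k|z|}-e^{-kb}\big)f(\xi).\label{eq:q}
\end{align}
By \eqref{eq:w}, Conditions 1 and 2 hold with equality on $\mathscr R$.

\medskip\noindent\textbf{2. The edges $\xi=\pm\delta$.}
Let $h(z)\triangleq q(z,\delta)$ and $\gamma\triangleq g'(-\delta)$. We have $q(-b,\xi)=-g(-\xi)$, and $q_z=q_\xi$ at $z=\pm b$ by \eqref{eq:q}. Lemma~\ref{le:foc} therefore gives
\begin{equation}\label{eq:h}
h(-b)=-\ell,\qquad h(b)=\ell,\qquad h'(-b)=\gamma\ge0,\qquad h'(b)=g'(\delta)\le0 .
\end{equation}
Since $\cL h=-c'(z+\delta)$, the function $e^{k|z|}h'(z)$ is strictly increasing for $z\le-\delta$ and strictly decreasing for $z\ge-\delta$. It is nonnegative at $-b$, so $h'$ can change sign only from positive to negative. The minimum of $h$ is thus attained at an endpoint, and $h\ge-\ell$. By symmetry,
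\begin{equation}\label{eq:edge}
q(z,-\delta)=-h(-z)\le\ell\qquad\text{for }|z|\le b .
\end{equation}

\medskip\noindent\textbf{3. A bound on the marginal cost.}
Let $G(y)\triangleq g(y-b)-\ell$ for $|y-b|\le\delta$, and $G(y)\triangleq0$ otherwise. By Lemma~\ref{le:foc}, $G\ge0$ and $\int_\R G\rd y=K$. We claim that
\begin{equation}\label{eq:key}
-\ell-G(-z-\xi)\le w_\xi(z,\xi)\le\ell+G(z+\xi)
\end{equation}
on $\mathscr R$. By \eqref{eq:q} and Lemma~\ref{le:foc}(ii), the map $t\mapsto q(z+t,\xi-t)$ is nondecreasing as long as its argument stays in $\mathscr R$. Follow this line to the boundary. If $z+\xi\ge b-\delta$, it ends at $(b,z+\xi-b)$, where $q=\ell+G(z+\xi)$. Otherwise it ends on the edge $\xi=-\delta$, where \eqref{eq:edge} applies. This proves the upper bound, and the lower bound follows by symmetry.

\medskip\noindent\textbf{4. The slope of the extension.}
We construct a nondecreasing function $\eta$ on $[-b,b]$, with Lipschitz derivative, such that
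\begin{equation}\label{eq:eta}
\eta(\pm b)=\pm\ell,\qquad\eta'(b)=0,\qquad\cL\eta\ge-c'(z+\delta).
\end{equation}
If $\ell=0$, then $b\le\delta$ by Lemma~\ref{le:foc}(iv), and we take $\eta\equiv0$.

Suppose that $\ell>0$. Let $\psi(z)\triangleq\int_{-b}^ze^{k(b-|y|)}\rd y$, so that $\cL\psi=0$, $\psi'(-b)=1$ and $\psi(z)\ge z+b$. By \eqref{eq:h}, the ratio $(h-\ell)/\psi$ tends to $-\infty$ at $-b$ and vanishes at $b$. It therefore attains a maximum $\beta\ge0$ at some $z_0\in(-b,b]$. The function $\tilde\eta\triangleq h-\beta\psi$ satisfies $\tilde\eta\le\ell=\tilde\eta(z_0)$.

We have $\tilde\eta'(z_0)=0$. This is clear if $z_0<b$. If $z_0=b$, then $\beta=0$ and $h\le h(b)$, so $h'(b)\ge0$, while \eqref{eq:h} gives $h'(b)\le0$.

Next we show that $z_0>-\delta$ and that $\tilde\eta'\ge0$ on $[-b,z_0]$. The function $m(z)\triangleq e^{k|z|}\tilde\eta'(z)$ differs from $e^{k|z|}h'(z)$ by a constant, so it has the monotonicity found in Step~2. It vanishes at $z_0$.

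\emph{Case 1: $b\le\delta$.} Here $z_0>-b\ge-\delta$, and $m$ decreases to $0$ on $[-b,z_0]$.

\emph{Case 2: $b>\delta$.} Here $g$ is concave on $[-\delta,\delta]$, by Lemma~\ref{le:foc}(iii), and lies below its tangent at $-\delta$. By \eqref{eq:key},
\[
h(z)-\ell\le G(z+\delta)\le\gamma\,(z+2\delta-b)^+\le\gamma\,(z+b)\le\gamma\,\psi(z).
\]
Hence $\beta\le\gamma$, and $m(-b)=e^{kb}(\gamma-\beta)\ge0$. It follows that $m>0$ on $(-b,-\delta]$. So $z_0>-\delta$, and $m$ decreases to $0$ on $[-\delta,z_0]$.

In both cases, set $\eta\triangleq\tilde\eta$ on $[-b,z_0]$ and $\eta\triangleq\ell$ on $[z_0,b]$. On the first interval $\cL\eta=-c'(z+\delta)$. On the second, $z+\delta>0$ and so $\cL\eta=0\ge-c'(z+\delta)$. This proves \eqref{eq:eta}.

\medskip\noindent\textbf{5. Verification.}
Define
\[
w(z,\xi)\triangleq w(z,\delta)+(\xi-\delta)\,\eta(z)\quad\text{for }\xi>\delta,\qquad
w(z,\xi)\triangleq w(-z,-\xi)\quad\text{for }\xi<-\delta .
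\]
This function has the regularity required in Theorem~\ref{th:ver}. The set $D$ consists of $0$, $\pm b$, the points $\pm z_0$ if $\ell>0$, and the countably many $z$ for which $c$ has a kink at $\delta+z$ or $\delta-z$.

By symmetry, it suffices to check Conditions 1 and 2 for $\xi>\delta$. By \eqref{eq:w}, \eqref{eq:eta} and the convexity of $c$,
\[
\cL w(z,\xi)\ge\lambda-c(z+\delta)-(\xi-\delta)\,c'(z+\delta)\ge\lambda-c(z+\xi),
\]
which is Condition~1. Since $w_z(\pm b,\delta)=h(\pm b)=\pm\ell=\eta(\pm b)$, we have
\[
(w_z-w_\xi)(\pm b,\xi)=(\xi-\delta)\,\eta'(\pm b).
\]
This vanishes at $b$ and is nonnegative at $-b$, which is Condition~2.

Finally, $|\eta|\le\ell$ and $G\ge0$, so \eqref{eq:key} also holds for $|\xi|>\delta$. Integrating \eqref{eq:key} in $\xi$ and using $\int_\R G\rd y=K$ gives Condition~3.

Theorem~\ref{th:ver} now yields \eqref{eq:low} for $\mu^b$ and every policy, and Lemma~\ref{le:abel} gives the second inequality of Theorem~\ref{th:main}. The two inequalities together show that $\lambda_r=\Lambda(b,\delta)$. \qed

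\end{document}
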